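# Rare Class Discovery without Separation in Exponential-Family Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling finds a rare class at a cost inversely proportional to its frequency. Methods that do better usually need the class to stand out in the unlabeled data. We remove this requirement for mixtures of at most $m$ classes, each belonging to a known exponential family with $k$ parameters. Call a class $(p,\gamma)$-visible if its posterior probability is at least $\gamma$ on a set of probability at least $p$. Our method, CHALICE, discovers all such classes with probability $0.9$ from $\tilde O((mk)^2\gamma^{-1}\log(1/p))$ labels and $\tilde O((mk)^3/(p\gamma^2))$ unlabeled examples. It needs no priors, separation, identifiability or bounds on the parameters. In the same model, it learns a classifier with error $(1+\alpha)\mathrm{OPT}+\epsilon$ from $\tilde O((mk)^2\alpha^{-2}\log(1/\epsilon))$ labels. For worst-case families, the dependence of both discovery bounds on $p$ and $\gamma$ is optimal up to the hidden logarithms. The guarantees are statistical: the density estimate from which CHALICE starts need not be efficiently computable.

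## 1 Introduction

Active learning can locate a boundary between two classes with very few labels, but it must first have seen both of them. When one class is rare, the search for its first example can consume the whole saving. For instance, a line can cut off any one of $1/\epsilon$ points on a circle, so learning linear separators takes $\Omega(1/\epsilon)$ labels even when the distribution of the examples is known (Dasgupta 2004). A related obstacle persists for Gaussian examples (Diakonikolas, Kane, & Ma 2024). In fraud and intrusion detection, this search is the main task, and the rare class may be designed to blend in.

Early work on the problem selected examples using a fitted mixture model (Pelleg & Moore 2004) or studied it for deterministic labels (Fine & Mansour 2006). Our starting point is ALICE (He & Carbonell 2007; 2008), which allows a rare class to overlap the majority and looks for the jump in density that it causes. Its guarantee assumes known priors, a nearly flat majority, and rare classes that are uniform on small balls far from one another. A later method dispenses with the priors but still searches for abrupt changes of density (He & Carbonell 2009). When many classes overlap, there may be no such change to find.

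Two other lines of work are relevant. If the components of a mixture can be recovered from unlabeled data, labels are needed only to name them (Castelli & Cover 1995). However, recovery can take exponentially many examples in the number of components, even for univariate Gaussians (Moitra & Valiant 2010). Active learners that model only the posterior have bounds in terms of a disagreement coefficient (Zhu & Nowak 2022) or of the best label complexity for the instance (Zhou, Price, & Nguyen 2025). Such bounds cannot avoid the circle example.

In this paper, we show that a class need not be detectable in the unlabeled data to be discovered quickly. We assume that each of at most $m$ classes belongs to a known $k$-parameter family. This may be any exponential family, including Gaussians with arbitrary covariances, or a family of compactly supported bumps. We prove three results.

- All $(p,\gamma)$-visible classes can be found with $\tilde O((mk)^2\gamma^{-1}\log(1/p))$ labels, however they overlap (Theorem 2). Random sampling can need $1/(p\gamma)$.
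- Classification inherits this exponential saving, with no further assumption on the noise or the marginal distribution (Theorem 3).
- For worst-case families and small $p$, the label bound is optimal up to a factor $mk$ and the hidden logarithms. The dependence of the unlabeled sample on $p$ and $\gamma$ is also optimal up to logarithms (Theorem 4). No ranking computed from unlabeled data alone has a comparable guarantee, even for univariate Gaussians (Theorem 5).

To our knowledge, no earlier label bound for such mixtures is polynomial in $m$ and $k$ and polylogarithmic in $1/p$ while using polynomially many unlabeled examples. Our model does not contain that of He and Carbonell, who allow a nonparametric majority and several sharp-edged rare classes.

The new observation is that a density estimate makes the set of plausible models convex and makes disagreement concave on it. The other tools are borrowed. Repeatedly discarding settled examples goes back to (Cohn, Atlas, & Ladner 1994), and our halving loop resembles that of (Kane *et al.* 2017), with the density estimate in place of their comparison queries. The maximum-volume argument is the one behind barycentric spanners (Awerbuch & Kleinberg 2008). For linear functions, bounds in the spirit of our Lemma 1 are known (Foster *et al.* 2021). We control likelihoods by bracketing (Wong & Shen 1995) and obtain brackets from the container lemma of (Braverman *et al.* 2019), as in (Haghtalab, Roughgarden, & Shetty 2020).

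Section 2 presents the method and its guarantees. Section 3 proves the lower bounds, and Section 4 concludes.

## 2 Class Exploration Method

### 2.1 Notation

Examples lie in a Borel set $\mathcal X\subseteq\mathbb R^d$ with a known $\sigma$-finite measure $\nu$. Class $i$ has prior $p_i$ and density $f_i$. The marginal density is $f=\sum_i p_if_i$, and the posterior is $\eta_i=p_if_i/f$. Class $i$ is **$(p,\gamma)$-visible** if $\Pr[\eta_i(X)\ge\gamma]\ge p$. Some such condition is necessary: if $\eta_i<\gamma$ everywhere, even a learner who knows the distribution needs $\Omega(1/\gamma)$ labels to find class $i$.

We are given a feature map $\phi:\mathcal X\to\mathbb R^k$ and a link $\psi$, which is either $\psi(t)=e^t$ or $\psi(t)=(t_+)^a$ with $a\ge2$. Here $t_+=\max(t,0)$. For both links, $\log\psi$ is concave and $\sqrt\psi$ is convex. Class $i$ is **in the model** if
$$p_if_i(x)=\psi(\langle w_i^*,\phi(x)\rangle)\quad\text{for some } w_i^*\in\mathbb R^k .$$
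The first link gives every exponential family, with a constant feature (counted in $k$) absorbing the prior and the normalizer. If $\phi$ lists the monomials of degree at most two, the first link gives all nondegenerate Gaussians and the second gives bumps supported on arbitrary ellipsoids.

The learner has a pool $S$ of $n$ examples, in which repeated points count as distinct examples. Each $x\in S$ has one hidden label $y_x$, drawn independently from $\eta(x)$. A class is discovered when a query returns its label.

We write $E_A$ for the average over $x\in A$, and $\tilde O(g)$ for $O(g\,\mathrm{polylog}\,g)$. For probability vectors $a,b$, let $h^2(a,b)=1-\sum_i\sqrt{a_ib_i}$.

### 2.2 Method

The method starts from a density estimate $\hat f$ that is positive on $S$. For a set $F$ of classes and $w=(w_i)_{i\in F}\in(\mathbb R^k)^F$, define
$$q_i^w(x)=\frac{\psi(\langle w_i,\phi(x)\rangle)}{\hat f(x)}\quad(i\in F),\qquad q_i^w(x)=0\quad(i\notin F),\qquad s_w(x)=\sum_iq_i^w(x).$$
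Thus $q^w$ is a candidate posterior. We do not normalize it, and $1-s_w(x)$ is the share of the density at $x$ that $w$ leaves unexplained.

---

**Algorithm 1** Convex Halving for Active Learning and Initial Class Exploration (CHALICE)

**Require:** $S$, $\hat f$, an integer batch size $N$, a tolerance $\kappa$

1. Set $A=S$. While $|A|>N$, repeat Steps 2 to 7, which form one round.
2. Put each $x\in A$ in $Q$ independently with probability $N/|A|$. Abort unless $1\le|Q|\le2N$. Query $Q$, and let $F$ be the set of labels returned.
3. Let $L(w)=\sum_{x\in Q}\log q^w_{y_x}(x)$, and let $K$ be the set of $w\in(\mathbb R^k)^F$ with $s_w\le3$ on $A$ and $N\,E_A(s_w-1)_+\le2\kappa$.
4. Abort if $\sup_KL=-\infty$. Otherwise let $V=\{w\in K: L(w)\ge\sup_KL-9\kappa\}$.
5. Pick any $\hat w\in V$ and set $\hat\eta(x)=q^{\hat w}(x)/s_{\hat w}(x)$. If $s_{\hat w}(x)=0$, use any distribution on $F$.
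6. Give $x\in A$ the score $\sup_{w\in V}u_w(x)$, where $u_w(x)=1-\sum_i\sqrt{\hat\eta_i(x)q_i^w(x)}$.
7. Record $\hat\eta(x)$ for the $\lceil|A|/2\rceil$ examples of lowest score. Remove them and $Q$ from $A$.
8. After the last round, query what remains of $A$.

---

Intuitively, $V$ contains the models that fit under the density estimate and account for the labels just seen. An example has a high score if one of these models disagrees with $\hat\eta$ there, or leaves density unexplained that could belong to a new class. Each $u_w(x)$ is concave in $w$ and, on average, almost nonnegative. Such a function cannot be large at one point of $V$ without being noticeably large near the center of $V$. The central model fits most examples well, so most scores are small.

### 2.3 Justification

We first analyze CHALICE on an arbitrary fixed pool.

**Assumptions**

1. There are a set $R$ of at most $m$ classes, vectors $w^*=(w_i^*)_{i\in R}$, and a function $r:S\to[0,1]$ such that
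$$e^{-r(x)}\eta_i(x)\le q_i^{w^*}(x)\le e^{r(x)}\eta_i(x)\qquad(i\in R,\ x\in S).$$
2. The sum of $r$ over any $N$ examples is at most $\kappa$.

The function $r$ covers both the error of $\hat f$ and any misspecification. Classes outside $R$ are arbitrary. The learner knows neither $R$ nor $r$.

**Theorem 1.** There is an absolute constant $C_0\ge3$ with the following property. Let $n>N$, $T=\lceil\log_2(n/N)\rceil$ and $\delta\in(0,1)$. Suppose that the assumptions hold and that
$$\kappa\ge C_0mk\log(2mkN)+\log(3T/\delta),\qquad N\ge3\kappa .$$
Then CHALICE requests at most $3NT$ labels. With probability at least $1-\delta$, either it discovers a class outside $R$, or it records for every unqueried $x\in S$ a distribution $\hat\eta(x)$ on the discovered classes with
$$h^2(\hat\eta(x),\eta(x))\le\frac{648\,mk\,\kappa}{N}+r(x).$$

**Proof.** We use two lemmas. The first exchanges an average and a supremum.

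**Lemma 1.** Let $V\subseteq\mathbb R^D$ be nonempty and convex, and let $A$ be finite. Suppose that $w\mapsto u_w(x)$ is real-valued and concave on $V$ for each $x\in A$, and that $E_A|u_w|\le\epsilon$ for each $w\in V$. Then
$$E_A\Big(\sup_{w\in V}u_w\Big)_+\le3(D+1)\epsilon .$$

**Proof.** By choosing a near-maximizer for each $x$ and passing to their convex hull, we may assume that $V$ is a polytope, of dimension $D'\le D$. Let $v_0,\dots,v_{D'}\in V$ span a simplex of maximum $D'$-dimensional volume, and let $c$ be its centroid.

Write any $w\in V$ as $\sum_j\lambda_jv_j$ with $\sum_j\lambda_j=1$. Replacing $v_j$ by $w$ multiplies the volume by $|\lambda_j|$, so $|\lambda_j|\le1$. Hence
$$c=\frac1{D'+1}\Big(w+\sum_j(1-\lambda_j)v_j\Big)$$
is a convex combination. Concavity gives
$$u_w(x)\le(D'+1)u_c(x)-\sum_j(1-\lambda_j)u_{v_j}(x)\le(D'+1)|u_c(x)|+2\sum_j|u_{v_j}(x)|.$$
The right side does not depend on $w$, and its average is at most $3(D'+1)\epsilon$. ■

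The second lemma rests on the following result (Braverman *et al.* 2019, Theorem 2.6). *For every finite $U\subset\mathbb R^D$ and $\epsilon\in(0,1/2)$, there is a family of $(D/\epsilon)^{O(D)}$ subsets of $U$, called containers, such that every set cut from $U$ by a halfspace lies in a container with at most $\epsilon|U|$ additional points.*

**Lemma 2.** For each nonempty $A\subseteq S$ there is a family $\mathcal B$ of nonnegative arrays $(b_i(x))_{i\in R,x\in A}$, with $\log|\mathcal B|\le C_0mk\log(2mkN)$, that has the following property. If $F\subseteq R$ and $w\in(\mathbb R^k)^F$ has $s_w\le3$ on $A$, then some $b\in\mathcal B$ satisfies
$$b\ge q^w\ \text{ on }A,\qquad E_A\sum_{i\in R}(b_i-q^w_i)\le N^{-2}.$$

**Proof.** Let $\Lambda=4mN^2$. Represent each pair $(x,j)\in A\times\{1,\dots,3\Lambda\}$ by the point $(\phi(x),\psi^{-1}(j\hat f(x)/\Lambda))$, with one more coordinate to make these points distinct. For $i\in F$, the pairs with $q_i^w(x)>j/\Lambda$ are then cut out by a halfspace in $\mathbb R^{k+2}$.

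Take a container $\Gamma$ for these pairs with $\epsilon=1/\Lambda$. It has at most $3|A|$ additional pairs. Put
$$b_i(x)=\big(1+|\{j:(x,j)\in\Gamma\}|\big)/\Lambda .$$
The number of $j$ with $j/\Lambda<q_i^w(x)$ lies between $\Lambda q_i^w(x)-1$ and $\Lambda q_i^w(x)$. Therefore $b_i\ge q_i^w$ and $E_A(b_i-q_i^w)\le4/\Lambda=1/(mN^2)$. For $i\in R\setminus F$, put $b_i=0$. Each of the at most $m$ classes has $((k+2)\Lambda)^{O(k)}$ choices of $b_i$. ■

We return to the theorem. Each round at least halves $A$, so there are at most $T$ rounds and at most $2NT+N\le3NT$ queries.

Fix a round and condition on everything before it. No example of $A$ has been queried, so their labels are still independent with laws $\eta(x)$. For $b\in\mathcal B$, set $b_i=0$ for $i\notin R$, and let
$$Z_b=\prod_{x\in Q}\sqrt{b_{y_x}(x)/\eta_{y_x}(x)} .$$
With $\pi=N/|A|$, independence gives
$$\mathbb EZ_b=\prod_{x\in A}\Big(1-\pi+\pi\sum_i\sqrt{b_i(x)\eta_i(x)}\Big)\le\exp\Big(-NE_A\Big[1-\sum_i\sqrt{b_i\eta_i}\Big]\Big).$$
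By Markov's inequality and a union bound, except with probability $|\mathcal B|e^{-\kappa}\le\delta/(3T)$,
$$\log Z_b\le\kappa-NE_A\Big[1-\sum_i\sqrt{b_i\eta_i}\Big]\qquad\text{for all }b\in\mathcal B.\tag{1}$$
The events $Q=\emptyset$ and $|Q|>2N$ each have probability at most $e^{-N/3}\le\delta/(3T)$. So, with probability at least $1-\delta$, every round satisfies (1) and $1\le|Q|\le2N$. It remains to analyze such a round when $F\subseteq R$.

First, we show that a model far from the truth has small likelihood. Let $L_0=\sum_{x\in Q}\log\eta_{y_x}(x)$, and define
$$\Delta_w=\|\sqrt{q^w}-\sqrt\eta\|_2^2+|1-s_w|=2\Big(1-\sum_i\sqrt{q_i^w\eta_i}\Big)+2(s_w-1)_+ ,$$
where the norm runs over all classes. For $w\in K$, take $b$ from Lemma 2. By the Cauchy–Schwarz and Jensen inequalities,
$$E_A\sum_i\big(\sqrt{b_i\eta_i}-\sqrt{q_i^w\eta_i}\big)\le E_A\sum_i\sqrt{(b_i-q_i^w)\eta_i}\le\Big(E_A\sum_i(b_i-q_i^w)\Big)^{1/2}\le\frac1N .$$
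Since $L(w)-L_0\le2\log Z_b$ and $\kappa\ge2$, inequality (1) and the definition of $K$ yield
$$L(w)-L_0\le2\kappa+2-NE_A\Delta_w+2NE_A(s_w-1)_+\le7\kappa-NE_A\Delta_w .\tag{2}$$

Second, we show that the truth survives. From now on $w^*$ denotes its restriction to $F$. Assumption 1 gives $s_{w^*}\le e^r\le3$ and $(s_{w^*}-1)_+\le2r$. Assumption 2 gives $NE_Ar\le\kappa$, because $|A|>N$. Hence $w^*\in K$. Moreover,
$$L(w^*)\ge L_0-\sum_{x\in Q}r(x)\ge L_0-2\kappa,$$
while $\sup_KL\le L_0+7\kappa$ by (2). So the round does not abort, and $w^*\in V$. Every $w\in V$ has $L(w)\ge L_0-11\kappa$, and (2) then gives
$$E_A\Delta_w\le18\kappa/N\qquad(w\in V).\tag{3}$$

Third, we bound the scores. We have $\|\sqrt{\hat\eta}-\sqrt{q^{\hat w}}\|_2^2=(1-\sqrt{s_{\hat w}})^2\le|1-s_{\hat w}|$, so $\|\sqrt{\hat\eta}-\sqrt\eta\|_2^2\le2\Delta_{\hat w}$. Also $2u_w=\|\sqrt{\hat\eta}-\sqrt{q^w}\|_2^2+1-s_w$. Therefore
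$$|u_w|\le\|\sqrt{\hat\eta}-\sqrt\eta\|_2^2+\Delta_w\le2\Delta_{\hat w}+\Delta_w ,$$
and (3) gives $E_A|u_w|\le54\kappa/N$ for every $w\in V$.

The set $V$ is convex, because $s_w$ is convex in $w$ and $L$ is concave. Each $u_w(x)$ is concave in $w$, because $\sqrt\psi$ is convex. By Lemma 1, the positive parts of the scores have average at most $162(mk+1)\kappa/N$. At least $|A|/2$ examples score as high as any given example recorded in Step 7. Its score is thus at most twice this bound, which is at most $648mk\kappa/N$.

Finally, Assumption 1 gives
$$\sum_i\sqrt{\hat\eta_iq_i^{w^*}}\le e^{r/2}\sum_i\sqrt{\hat\eta_i\eta_i}\le\sum_i\sqrt{\hat\eta_i\eta_i}+r .$$
Hence $h^2(\hat\eta(x),\eta(x))\le u_{w^*}(x)+r(x)$. Since $w^*\in V$, the term $u_{w^*}(x)$ is at most the score of $x$. ■

### 2.4 Discovery and Classification

We now draw the examples independently from $f$ and obtain $\hat f$ from a separate unlabeled sample. We use the following consequence of the deviation bound in (Lecestre 2023).

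*Let $\mathcal F_1,\dots,\mathcal F_m$ be known VC-subgraph families of densities whose VC indices sum to $\bar V$. Suppose that $f$ is a mixture of one member of each, with zero weights allowed. There is an estimator $\hat f$, based on $n'\ge2$ draws from $f$, such that for every $\xi>0$, with probability at least $1-e^{-\xi}$,*
$$\int\big(\sqrt{\hat f}-\sqrt f\big)^2d\nu\le C\,\frac{\bar V\log(mn')+\xi}{n'},\tag{4}$$
*where $C$ is an absolute constant.*

The class densities in our model are a fixed monotone function of the members of a linear space of dimension at most $k+1$. They therefore form a VC-subgraph family of index at most $k+3$ (van der Vaart & Wellner 1996, Lemmas 2.6.15 and 2.6.18).

**Theorem 2.** Let $p,\gamma\in(0,1/2]$. Suppose that there are at most $m$ classes, all in the model. There is a procedure, given only $\nu,\phi,\psi,m,p,\gamma$, that uses $\tilde O((mk)^3/(p\gamma^2))$ unlabeled examples and
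$$O\Big(\frac{(mk)^2}{\gamma}\,\log\frac1p\,\log\frac{mk\log(2/p)}{\gamma}\Big)$$
labels, and discovers all $(p,\gamma)$-visible classes with probability at least $0.9$.

Suppose instead that one of the classes is outside the model, is $(p,\gamma)$-visible, and has its density in a known VC-subgraph family of index $O(k)$. Then the same bounds suffice to discover that class with probability at least $0.9$.

For example, the second statement covers a class that is uniform on a ball and is hidden among arbitrary Gaussian classes.

**Proof.** Let $T$ be the least positive integer with $2^T\ge16T/p$. Then $T=O(\log(1/p))$ and $2^T\le32T/p$. Let $N$ be the least positive integer with
$$N\ge1300\,mk\,\kappa/\gamma,\qquad\text{where }\kappa=C_0mk\log(2mkN)+\log(120T).$$
Then $N=O((mk)^2\gamma^{-1}\log(mkT/\gamma))$, and $\gamma N\le2600mk\kappa\le2600\kappa^2$.

Draw a pool of size $n=2^TN$. By (4), a further $\tilde O(mkn/\gamma)$ examples give
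$$\int\big(\sqrt{\hat f}-\sqrt f\big)^2d\nu\le10^{-6}\gamma/n$$
except with probability $1/40$. Run CHALICE with these inputs. The sample and label bounds follow.

We check the assumptions, taking $R$ to be the classes in the model and $r=|\log(\hat f/f)|$. Let $t=\sqrt{\hat f/f}-1$. Given such an $\hat f$, we have $\mathbb E\,t(X)^2\le10^{-6}\gamma/n$. By Markov's inequality, except with probability $1/40$,
$$\sum_{x\in S}t(x)^2\le4\cdot10^{-5}\gamma .$$
Then $|t|\le1/4$ on $S$, so $\hat f>0$ and $r=2|\log(1+t)|\le3|t|\le1$ there. By Cauchy–Schwarz, the sum of $r$ over any $N$ examples is at most $3\sqrt{4\cdot10^{-5}\gamma N}\le\kappa$. Thus Theorem 1 applies with $\delta=1/40$.

If a class outside $R$ is discovered, we are in the second case and are done. Otherwise, call an example *settled* if it is unqueried and has $r(x)\le\kappa/N$. By Assumption 2, fewer than $N$ examples have $r(x)>\kappa/N$. So at most $4NT\le pn/4$ examples are unsettled. Every settled example has
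$$h^2(\hat\eta(x),\eta(x))\le649\,mk\kappa/N<\gamma/2.\tag{5}$$

By a Chernoff bound, except with probability $me^{-pn/8}\le1/40$, every visible class $i$ has $\eta_i\ge\gamma$ on at least $pn/2$ examples of the pool. One of them, say $x$, is settled. If class $i$ were undiscovered, we would have $\hat\eta_i(x)=0$, and so
$$h^2(\hat\eta(x),\eta(x))\ge1-\sqrt{1-\gamma}\ge\gamma/2 .$$
This contradicts (5). The four failure probabilities sum to $0.1$. ■

Inequality (5) also yields a classifier for new examples. Let $\mathrm{OPT}$ denote the Bayes error.

**Theorem 3.** Let $\alpha,\epsilon\in(0,1/2]$. Suppose that there are at most $m$ classes, all in the model. Using $\tilde O((mk)^2\alpha^{-2}\log(1/\epsilon))$ labels and $\tilde O((mk)^3/(\epsilon\alpha^4))$ unlabeled examples, one can output a classifier on $\mathcal X$ whose error is at most $(1+\alpha)\mathrm{OPT}+\epsilon$ with probability at least $0.8$.

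**Proof.** Let $\beta=\alpha/8$. Run the procedure of Theorem 2 with $\gamma=\beta^2/4$ and $p=\epsilon/C_1$, for a large constant $C_1$, and work on the event of probability $0.9$ from its proof. By (5), each settled example has
$$\|\hat\eta-\eta\|_1\le2\sqrt{2h^2(\hat\eta,\eta)}\le\beta .$$

Let $F$ be the set of all discovered classes. Consider classifiers $c_w(x)=\arg\max_{i\in F}\langle w_i,\phi(x)\rangle$, with ties broken in a fixed order. Say that $c_w$ *violates* an unqueried example $x$ if $\hat\eta_{c_w(x)}(x)<\max_i\hat\eta_i(x)-\beta$. Output a classifier $\hat c$ with the fewest violations.

Since $\psi$ is nondecreasing, $c_{w^*}(x)$ maximizes $\eta_i(x)$ over $F$. As $\hat\eta$ is supported on $F$, the classifier $c_{w^*}$ violates no settled example. Hence $\hat c$ has fewer than $N$ violations.

Let $G(x)=\{i:\eta_i(x)\ge\max_j\eta_j(x)-2\beta\}$. At every settled example that it does not violate, $\hat c(x)\in G(x)$. So $\hat c(x)\notin G(x)$ for at most $5NT\le pn/2$ examples of the pool.

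The map $G$ does not depend on the sample. On $2n$ points, a classifier is determined by $F$ and the signs of at most $nm^2$ linear forms in at most $mk$ variables. As $F$ and $w$ vary, the sets $\{x:c_w(x)\notin G(x)\}$ therefore have at most $2^m(2nm^2+1)^{mk}$ traces on these points. By the relative deviation bound of Vapnik and Chervonenkis (Vapnik 1998), with probability at least $0.9$, every such set has probability at most twice its pool frequency plus $O(mk\log(mn)/n)$. The last term is $O(NT/n)=O(p)$. Thus $\Pr[\hat c(X)\notin G(X)]\le\epsilon$ if $C_1$ is large enough.

Finally, let $e(x)=1-\max_j\eta_j(x)$, so that $\mathrm{OPT}=\mathbb E\,e(X)$. If $i\in G(x)$ is not a maximizer, then $e(x)\ge\eta_i(x)\ge1-e(x)-2\beta$, which gives $e(x)\ge1/4$. Predicting $i$ then adds at most $2\beta\le\alpha e(x)$ to the conditional error. Integrating over $x$ completes the proof. ■

### 2.5 Implementational Issues

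The procedure uses no class priors. If no bound on the number of classes is known, it can be run on fresh data with $m=1,2,4,\dots$. The label budget of a run holds even when the guess is too small, and the budgets grow geometrically. The guarantee of Theorem 2 is therefore reached at a constant-factor cost, although the learner is not told when this happens. Repeating a run $O(\log(1/\delta))$ times raises the probability of discovery to $1-\delta$.

Given $\hat f$, each round maximizes at most $n+1$ concave functions over convex sets in at most $mk$ variables. The containers and simplices appear only in the analysis. We make no running-time claim for the estimator in (4) or for the final fit in Theorem 3. Indeed, density estimation for general Gaussian mixtures is hard under lattice assumptions (Bruna *et al.* 2021). Any estimator of the required accuracy can be substituted, and it need not output a mixture.

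## 3 Lower Bounds

In this section the link is $\psi(t)=e^t$. An algorithm receives $n$ unlabeled examples in total and requests at most $N$ labels. It *succeeds* on a family of mixtures if, on each member, it discovers all $(p,\gamma)$-visible classes with probability at least $1/2$.

### 3.1 Labels and unlabeled examples

**Theorem 4.** Let $\gamma\le1/4$.

(a) Let $m\ge4$, $k\ge5$ and $p\le1/(32mk)$. For every $n$ there is a feature map into $\mathbb R^k$ such that success on all mixtures of at most $m$ classes in the model requires
$$N=\Omega\Big(\frac{mk}{\gamma}\log\frac1{mkp}\Big).$$

(b) Let $m=2$, $k=3$ and $p\le1/4$. There is a feature map such that, if $n\le1/(512p\gamma^2)$, success on all mixtures in the model requires $N=\Omega(1/(p\gamma))$.

**Proof.** In each part we give finitely many ideal instances on a finite space, each with a $(2p,2\gamma)$-visible class $\star$. They are limits of mixtures in the model as a parameter $B$ tends to infinity. For large $B$, the approximating mixtures have a $(p,\gamma)$-visible class $\star$, and their labeled pools are within total variation $0.01$ of the ideal ones. It is therefore enough to treat algorithms that find $\star$ with probability $0.49$ on every ideal instance.

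(a) Let
$$I=\lfloor(m-2)/2\rfloor,\qquad J=\lfloor(k-3)/2\rfloor,\qquad M=IJ,\qquad \ell=\lfloor1/(2pM)\rfloor .$$
Then $M=\Theta(mk)$ and $\ell\ge1/(mkp)\ge32$. Examples $(t,c,v)$ are uniform on $[I]\times[J]\times[\ell]$. Each of the $M$ blocks $(t,c)$ has an independent uniform threshold $\theta_{t,c}\in[\ell]$. One block, chosen uniformly, is special.

Each example is independently *informative* with probability $2\gamma$, and otherwise has label $0$. An informative example has label $(t,\mathrm{left})$ if $v\le\theta_{t,c}$ and $(t,\mathrm{right})$ if $v>\theta_{t,c}$. The one exception is at the threshold of the special block, where its label is $\star$. There are at most $2I+2\le m$ classes.

Use the $2J+3\le k$ features $1$, $t$, $t^2$ and $\mathbf 1\{c=c'\}B^{\pm v}$ for $c'\in[J]$. As $B\to\infty$, the functions
$$\exp(-B(t-t_0)^2),\qquad\exp(-B^{v-\theta-1/2}),\qquad\exp(-B^{\theta+1/2-v})$$
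tend to the indicators of $t=t_0$, $v\le\theta$ and $v>\theta$. The integer $\theta$ may depend on $c$, and may be $0$. Every class is a constant times a product of such indicators, so each instance is a limit of the required kind.

Consider the reference run in which no block is special. Call a block *hit* if this run queries an informative example at its threshold. The actual run agrees with the reference run until $\star$ appears. So the probability of finding $\star$ equals the expected fraction of blocks that are hit.

Fix a block. Condition on the pool, on which examples are informative, on the algorithm's coins, and on all other thresholds. The reference run now depends on this block's threshold only through the binary answers to informative queries in the block. Over all sequences of answers, the first $j=\lfloor\log_2(\ell/4)\rfloor$ such queries visit fewer than $2^j$ positions. They therefore hit the threshold with probability at most $1/4$.

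Without the conditioning, the expected total number of informative queries is at most $2\gamma N$. So the expected number of blocks that receive more than $j$ of them is at most $2\gamma N/(j+1)$. Hence
$$0.49\le\frac14+\frac{2\gamma N}{M(j+1)},$$
which proves (a).

(b) Let $\ell=\lfloor1/(2p)\rfloor\ge1/(4p)$ and $\rho=4\gamma/\ell$. The majority has prior $1-\rho$ and is uniform on $[\ell]$. Class $\star$ has prior $\rho$ and sits at one point $\theta$, where its posterior lies in $[2\gamma,4\gamma]$. With features $1,v,v^2$, it is the limit of $\rho\exp(-B(v-\theta)^2)$.

The $\chi^2$-divergence of the marginal from the uniform distribution is $\rho^2(\ell-1)\le16\gamma^2/\ell$. By Pinsker's inequality, the unlabeled pool is within total variation $\sqrt{8n\gamma^2/\ell}\le1/4$ of a uniform pool.

Until $\star$ appears, the queries follow a list determined by the pool and the coins. If $N_\theta$ of its entries lie at $\theta$, the conditional probability of finding $\star$ is at most $\min(1,4\gamma N_\theta)$. Passing to the uniform pool and averaging over $\theta$ gives $0.49\le1/4+4\gamma N/\ell$, which proves (b). ■

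### 3.2 Gaussian classes that leave no trace

Call an algorithm *label-blind* if it fixes its list of queries from the unlabeled examples alone. This includes ranking the pool by any density-change or anomaly score computed from those examples.

**Theorem 5.** Let $\sigma=2^{-J/2}$ for an integer $J\ge2$, and let $n\ge1/\sigma$. There are $\gamma=\Theta(1/\log n)$, $p=\gamma\sigma$, and a family of mixtures of $O(\log^2n)$ univariate Gaussian classes, on which every successful label-blind algorithm has
$$N=\Omega\big(1/(\sigma\sqrt{\log n})\big).$$

For $n=\sigma^{-2}$ and small $\sigma$, Theorem 2 succeeds on this family with $\mathrm{polylog}(1/\sigma)$ labels.

**Proof.** Let $z^2=C_2\log n$ for a large constant $C_2$, and let $\sigma_j=2^{-j/2}$. The law $\mathcal N(\mu,\sigma_{j-1}^2)$ is the mixture of $\mathcal N(y,\sigma_j^2)$ over $y\sim\mathcal N(\mu,\sigma_j^2)$. To *split* it, restrict $y$ to the grid points in $(\sigma_j/z)\mathbb Z$ within $z\sigma_j$ of $\mu$, with weights proportional to the density of $y$.

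By Poisson summation, using the full grid changes the resulting density by a factor $1+O(e^{-\pi^2z^2})$. The truncation removes weight $O(e^{-z^2/2})$. So a split costs $O(e^{-z^2/2})$ in total variation.

Fix $\theta\in[0,1]$ and start from $\mathcal N(0,1)$. For $j=1,\dots,J$, split every component of variance $\sigma_{j-1}^2$ whose mean is within $z\sigma_{j-1}$ of $\theta$, and merge identical components. The means created at step $j$ lie within $3z\sigma_j$ of $\theta$, so there are at most $6z^2+1$ of them. The final mixture has $O(Jz^2)=O(\log^2n)$ components, which we take as the classes. It is within total variation $O(Je^{-z^2/2})\le1/(100n)$ of $\mathcal N(0,1)$.

Consequently the interval $W=[\theta-\sigma,\theta+\sigma]$ has probability between $0.09\sigma$ and $\sigma$. A surviving component of variance $\sigma_j^2$ with $j<J$ has its mean farther than $z\sigma_j$ from $\theta$. Together, these components give $W$ mass at most $e^{-(z-1)^2/2}\le0.01\sigma$. Hence some class $\star$ of variance $\sigma^2$ gives $W$ mass at least $2\gamma\sigma$, where $\gamma=1/(40(6z^2+1))$. Points of $W$ with $\eta_\star<\gamma$ account for at most $\gamma\sigma$ of this mass. So $\star$ is $(\gamma\sigma,\gamma)$-visible.

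Now let $\theta$ be uniform on $[0,1]$. Except with probability $2ne^{-z^2/2}\le0.01$, every pool example of class $\star$ lies within $4z\sigma$ of $\theta$. The unlabeled pool is within total variation $0.01$ of a standard normal pool, which is independent of $\theta$. A label-blind algorithm therefore finds $\star$ with probability at most $8z\sigma N+0.02$. This must be at least $1/2$. ■

The same argument applies to every adaptive algorithm if all classes other than $\star$ are reported under one label, since all answers before the first $\star$ are then identical. So the labels of the other classes are essential for finding $\star$. It also follows that Theorem 2 does not extend, with polynomial dependence on the number of components, to classes that are themselves Gaussian mixtures.

## 4 Conclusion

When every class belongs to a known exponential family, all visible classes can be discovered with a number of labels that is nearly logarithmic in their rarity. The classes may overlap arbitrarily and need not be detectable in the unlabeled data. In this model, the search for a first rare example therefore does not prevent exponential label savings in classification.

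For small $p$, a factor of $mk$ remains between our upper and lower label bounds, apart from the hidden logarithms. It also remains open which nonparametric families allow a similar guarantee, and when the density step can be made efficient.
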